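# Random Deep Networks Are White Noise Far Beyond Their Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take to tell a random deep network from coin flips? How many bits does it take to describe the function it computes? Yang and Salman found that a deep, infinitely wide erf network with large weights behaves like white noise. A finite network cannot keep this up forever, and one would guess that it fails once there are more examples than weights. We prove that it lasts longer, by a factor of nearly the depth.

Consider a Gaussian erf or tanh network in the chaotic phase, with width $n$, depth $C\log n\le L\le cn$, and $P\asymp n^2L$ weights. Its labels on $cPL/\log n$ random spherical or Gaussian inputs are statistically indistinguishable from coin flips, while $O(PL)$ examples suffice to learn it. Likewise, any description with a noticeable correlation with the network has $\Omega(PL/\log n)$ bits. Thus the extra factor of depth in the VC dimension of neural networks, known from hand-built constructions, is attained by ordinary random initialization.

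## 1 Introduction

Valle-Pérez et al. (2019) proposed that neural networks generalize because random weights tend to produce simple functions. Yang and Salman (2019) showed that this bias is not universal. They computed the spectrum of the *Conjugate Kernel* (C K) of erf networks and found that it flattens at large depth and weight variance. The infinite-width network is then white noise on the odd functions.

How much of this survives at finite width? A white noise has an unlimited supply of randomness, whereas a network has only its $P$ weights. The spectrum cannot settle the matter, since it records only correlations between pairs of inputs. For sign networks, Das et al. (2019) proved near-independence of about $n^{1/4}$ outputs. Counting parameters suggests that the truth is about $P$.

For smooth networks this count is wrong. A chaotic network amplifies small changes exponentially, so its output depends on about $L$ digits of each weight. We show that these digits are not redundant, and that the labels reveal no structure until there are nearly enough of them to determine all the digits.

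**Our Contributions.** We determine, up to one logarithm, how long the white noise picture holds at finite width.

- The labels look like coin flips up to $cPL/\log n$ examples, even to a computationally unbounded observer who sees the inputs. At $O(PL)$ examples the network becomes learnable (Section 3).
- Outside an exceptional set of weights of exponentially small probability, the network correlates with any given function with probability at most $\exp(-cPL/\log n)$. Hence a typical network cannot be compressed, quantized or distilled to fewer than about $PL$ bits (Section 4).

Section 5 explains the argument. Earlier work is discussed in Appendix A, and full proofs are in Appendices B and C.

## 2 Networks and Their Kernels

We use the multilayer perceptron of Yang and Salman, without biases:
$$h^1(x)=\frac{\sigma_w}{\sqrt d}W^1x,\qquad h^l(x)=\frac{\sigma_w}{\sqrt n}W^l\phi(h^{l-1}(x)),\quad 2\le l\le L.$$
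The hidden layers have width $n$, the output is a scalar, and the weights are independent $\mathcal N(0,1)$. The network computes the classifier $f_W=\operatorname{sign}h^L$. It has $P=nd+(L-2)n^2+n$ weights.

**The Chaotic Phase.** We take $\phi\in\{\mathrm{erf},\tanh\}$ and $\sigma_w\phi'(0)>1$. For erf this means $\sigma_w^2>\pi/4$. Put $\psi=\sigma_w\phi$ and, for $Z\sim\mathcal N(0,1)$,
$$V(q)=\mathbb E\,\psi(\sqrt qZ)^2,\qquad \chi(q)=\mathbb E\,\psi'(\sqrt qZ)^2 .$$
Since $0<z\psi'(z)/\psi(z)<1$ for $z\neq0$, we have $0<V'(q)<V(q)/q$. So $V$ has a unique positive fixed point $q_*$, which attracts every $q>0$, and $V'(q_*)<1$. The Gaussian Poincaré inequality gives $\chi:=\chi(q_*)>1$.

**Inputs.** The input distribution is either uniform on $\sqrt d\,\mathcal S^{d-1}$ with $2\le d\le n$, or $\mathcal N(0,I_d)$ with $C\log n\le d\le n$. In both cases $P\asymp n^2L$. We write $\langle f,g\rangle=\mathbb E_xf(x)g(x)$.

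**Standing Assumptions.** Each result below holds for every fixed $a>0$, with constants $c,C>0$ depending only on $\phi,\sigma_w,a$, whenever
$$n\ge C,\qquad C\log n\le L\le cn.$$

## 3 White Noise Lasts for $PL$ Examples

Let $x_1,\dots,x_k$ be independent inputs. Let $\mathrm{TV}_k$ be the total variation distance between the laws of
$$(x_i,f_W(x_i))_{i\le k}\qquad\text{and}\qquad(x_i,y_i)_{i\le k},$$
where the $y_i$ are independent fair signs.

**Theorem 3.1 (White Noise Threshold).**

1. *If $k\le cPL/\log n$, then $\mathrm{TV}_k\le n^{-a}$.*
2. *If $k\ge CPL$, then $\mathrm{TV}_k\ge1-n^{-a}$. Moreover, for $1/n\le\eta\le1$, some learner reaches error $\eta$ from $CPL/\eta$ examples with probability at least $1-n^{-a}$.*

Below the threshold, therefore, no learner predicts a fresh label with probability above $\frac12+n^{-a}$. When the depth is proportional to the width, a network with $\Theta(n^3)$ weights needs $n^{4-o(1)}$ examples.

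The threshold has a spectral reading. Write the CK on the sphere as $\Phi(x\cdot x'/d)$. The limiting fractional variances of Yang and Salman are the Taylor coefficients of $\Phi/\Phi(1)$. Their mean degree is $\Phi'(1)/\Phi(1)\asymp\chi^L$. Up to a factor $\log n$, the sample complexity is *the number of weights times the logarithm of the mean degree of the CK*.

## 4 Random Deep Networks Are Not Simple

The first part of Theorem 3.1 follows from a stronger statement about the prior over functions.

**Theorem 4.1 (No Function Is Likely).** *There is a set $\mathcal G$ of weights, of probability at least $1-e^{-cL}$, such that for every measurable $g:\mathbb R^d\to[-1,1]$,*
$$\Pr_W\big[W\in\mathcal G,\ |\langle f_W,g\rangle|\ge n^{-a}\big]\le\exp\Big(-\frac{cPL}{\log n}\Big).$$

The set $\mathcal G$ does not depend on $g$. It excludes rare events such as all weights being tiny, which would make the network nearly linear.

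**Corollary 4.2.** *Let $\mathcal H$ be a fixed class of classifiers with $\log|\mathcal H|\le cPL/\log n$, or with VC dimension at most $cPL/\log^2n$. With probability at least $1-e^{-cL}$, every $g\in\mathcal H$ has $|\langle f_W,g\rangle|<n^{-a}$.*

So every compression scheme needs $\Omega(L/\log n)$ bits per weight, even if it is only asked to beat guessing by $n^{-a}$. Plain rounding shows that $O(L)$ bits per weight suffice.

A relu architecture with $P'$ weights and depth $L'$ has VC dimension $O(P'L'\log P')$ (Bartlett et al., 2019). It can therefore imitate a typical random network only if $P'L'\log P'\ge cPL/\log^2n$.

## 5 Where the Extra Factor of Depth Comes From

We restrict the network to a great circle and read its output along an arc as a signal. The exponent $n^2L^2/\log n$ is then built from four factors.

**A short arc gives $L$.** Translate the hidden image of a very short arc by a tiny random vector. Two independent translations produce nearly orthogonal signals. So any given signal is matched by only a fraction $e^{-cL}$ of the translations.

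**A late layer gives $n$.** A longer arc contains $cn$ short arcs whose hidden images are linearly independent. The low-order digits of one weight matrix translate these images independently. This improves the fraction, for the longer arc, to $e^{-cnL}$.

**An early layer gives another $n$.** The same argument applies to $cn$ long arcs at an early layer. That layer matches a given signal with probability $e^{-cn^2L}$.

**Many early layers give $L/\log n$.** These probabilities do not obviously multiply, because earlier layers might compensate for later ones. However, all the arcs can be chosen inside a single arc that is still almost straight $O(\log n)$ layers earlier. There it is an analytic curve described by $O(nL^2)$ bits. Since $L\le cn$, we can afford a union bound over everything the earlier layers might have done. Every $O(\log n)$ layers thus contribute a new factor $e^{-cn^2L}$.

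## 6 Conclusion

In the chaotic phase, the white noise seen at infinite width persists at finite width for nearly as long as the digits of the weights allow. Three questions remain open. We do not know whether the logarithm can be removed. We do not treat depths much larger than the width. Finally, our proof uses inputs that are exponentially close to each other, so it does not cover the boolean cube.

## A Related Works

The chaotic phase, the constant $\chi$, and the device of following a circle through the layers come from Poole et al. (2016); see also Schoenholz et al. (2017). Mozeika et al. (2020) studied the limiting distribution over Boolean functions of wide layered machines. Mingard et al. (2025) measured how chaos weakens the simplicity bias of finite tanh networks.

The closest results on independence are those of Das et al. (2019) and Dunbar and Aaronson (2025). The former show that $k$ outputs of a deep sign network are within $\tilde O(k^2/\sqrt n)$ of independent. The latter treat zero-mean activations by an expansion in $1/n$. Both allow fixed inputs, whereas ours are random, and both concern far fewer outputs than weights.

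Jeon and Van Roy (2022) gave upper bounds on the sample complexity of random relu networks with noisy outputs. The preprint arXiv:2612.30696 studies the information cost of depth for relu networks, which have no chaotic phase.

Capacity that grows like weights times depth, or like the square of the number of weights, was obtained from designed networks by Koiran and Sontag (1997) and Bartlett et al. (1998, 2019). We know of no earlier lower bound that exceeds the parameter count for a randomly initialized sigmoidal network.

Several of our tools are borrowed. Hermite expansions of kernels follow Daniely et al. (2016). That depth improves the conditioning of Gram matrices was shown by Agarwal et al. (2021); we need a large deviation version at finite width. Lemma B.7 is a bounded distortion estimate of the kind used in smooth dynamics. Lemma C.1 adapts the Johnson bound from coding theory. The passage from Theorem 4.1 to Theorem 3.1 is the collision argument of the leftover hash lemma (Impagliazzo et al., 1989).

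## B Basic Properties of Random Layers

**Conventions.** Pad $W^L$ with independent rows to make it square. Put $A^l=W^l/\sqrt n$ and $v^l=\psi(h^l)$, so that $v^{l+1}=\psi(A^{l+1}v^l)$. For vectors, $|v|^2=\frac1n\sum_\alpha|v_\alpha|^2$, and inner products and distances are normalized in the same way. Matrices carry the operator norm $\|\cdot\|$. Set
$$\lambda=\tfrac12\log\chi,\qquad \Lambda=e^{\lambda L},\qquad \varepsilon=10^{-3}.$$
The constant in $L\ge C\log n$ is chosen last. Each of the finitely many powers of $n$ below is therefore smaller than $\Lambda^\varepsilon$, and smaller than each $e^{cL}$ that occurs.

The function $\psi$ is odd and bounded. Its derivative is positive and decreasing in $|z|$. It is analytic on $|\operatorname{Im}z|\le1$, where $\psi'$ and $\psi''$ are bounded.

A vector $v$ is *regular* if $\big||v|^2-q_*\big|\le2\gamma$, where $\gamma$ is a sufficiently small constant. The *pair distance* of $v_1,\dots,v_m$ is $\min_{i\ne j}\operatorname{dist}(v_i,\mathbb Rv_j)$. Their *span distance* is $\min_i\operatorname{dist}(v_i,\operatorname{span}_{j\ne i}v_j)$.

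Let $G_l(w)$ be obtained by running the network from $h^l=w$, multiplying the output by $\Lambda^{0.01}$, and clipping to $[-1,1]$. This is an odd function that depends only on the layers after $l$.

### B.1 Finitely Many Inputs

**Fact B.1 (Rudelson and Vershynin, 2015).** *If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection to any $r$-dimensional subspace has density at most $(CK)^r$.*

**Lemma B.2.** *Let $Y\in\mathbb R^n$ have independent coordinates with densities at most $1/\rho$. Let $U$ be a subspace of dimension at most $c_0n$, with $c_0$ small. For all $\kappa>0$,*
$$\Pr[\psi(Y)\text{ is regular},\ \operatorname{dist}(\psi(Y),U)\le\kappa\rho]\le(C\kappa)^{cn}.$$

*Proof.* Since $q_*<\sup\psi^2$, regularity forces $|Y_\alpha|\le C$ for at least $c'n$ coordinates. Fix one of the at most $2^n$ choices for this set. On $|Y_\alpha|\le C$, the variable $\psi(Y_\alpha)$ has density at most $C/\rho$. We may redefine it elsewhere so that this bound holds everywhere.

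Restrict to the chosen coordinates and project orthogonally to the restriction of $U$. The image has dimension $r\ge c'n/2$. By Fact B.1, the Euclidean ball of radius $\kappa\rho\sqrt n$ in it has probability at most $(C\kappa)^r$. ∎

**Lemma B.3 (One Layer).** *There are $D_*,\theta,c_0>0$ such that the following holds for all small $\gamma$. Let $v_1,\dots,v_m$ be regular, with $m\le c_0n$ and correlation matrix $\Gamma$. Put*
$$D=\operatorname{dist}(v_1,\operatorname{span}(v_2,\dots,v_m)),\qquad\Delta=\max(\tfrac12,\|\Gamma-I\|).$$
*Mark by $+$ the same quantities for $v_i^+=\psi(Av_i)$, where $A$ is a fresh layer. Let $\mathcal R$ be the event that all $v_i^+$ are regular.*

*(a) $\Pr[\mathcal R]\ge1-e^{-cn}$.*

*(b) $D^+\ge e^{(1-\varepsilon)\lambda}\min(D,D_*)$ with probability at least $1-e^{-cn}$. If $D>0$, then $\Pr[\mathcal R,\ D^+\le\kappa D]\le(C\kappa)^{cn}$.*

*(c) $\Pr[\mathcal R,\ \Delta^+>x\Delta]\le e^{-cnx}$ for $x\ge3$. If the pair distance is at least $D_*$, then $\Delta^+\le\max(\frac12,(1-\theta)\Delta)$ with probability at least $1-e^{-cn}$.*

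*Proof.* (a) The map $V$ sends $[q_*-2\gamma,q_*+2\gamma]$ into its interior. Apply Hoeffding's inequality.

(b) For $D_0\le D$, write $Av_1=Y+D_0Z$, where $Z$ is a standard Gaussian vector independent of $Y,Av_2,\dots,Av_m$. Condition on the latter. Taking $D_0=D$, Lemma B.2 gives the second claim.

Now take $D_0=\min(D,D_*)$. The conditional variances of the coordinates of $v_1^+$ are $D_0^2(\psi'(Y_\alpha)^2+O(D_0))$. With probability $1-e^{-cn}$, their average is at least $D_0^2(\chi-O(D_*+\gamma))$. Projecting away $m-1$ dimensions lowers this by $O(c_0D_0^2)$. This bounds the conditional second moment of $D^+$ from below.

As a function of $Z$ in the Euclidean norm, $D^+$ is $O(D_0/\sqrt n)$-Lipschitz. Gaussian concentration finishes the proof if $D_*,\gamma,c_0$ are small. We also require $D_*^2\le q_*/4$.

(c) Let $K$ be the Gram matrix and $r=\max_{i\ne k}|\Gamma_{ik}|$. Let $\beta_j(q)$ be the normalized Hermite coefficients of $\psi(\sqrt q\,\cdot)$, which vanish for even $j$. Then
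$$\mathbb EK^+_{ik}=\sum_j\beta_j(K_{ii})\beta_j(K_{kk})\Gamma_{ik}^j.$$
For $j\ge3$, a row sum bound on the entrywise power gives
$$\|\Gamma^{\circ j}-I\|\le r\max_i\sum_{k\ne i}\Gamma_{ik}^2\le r\|\Gamma-I\|,$$
because $(\Gamma^2)_{ii}\le\|\Gamma\|$. So the off-diagonal part of $\mathbb EK^+$ has norm at most $(b_1+r\sum_{j\ge3}b_j)\Delta$, where $b_j$ is the supremum of $\beta_j(q)^2$ over regular $q$.

Boundedness of $\psi''$ gives $b_j\le C/j^2$. As $\gamma\to0$, the factor in front of $\Delta$ therefore tends to $q_*-(1-r)(q_*-\beta_1(q_*)^2)$. This limit is at most $q_*$. If the pair distance is at least $D_*$, then $r^2\le1-D_*^2/(2q_*)$, and the limit is at most $(1-3\theta)q_*$ for some $\theta>0$.

The matrix $K^+$ is the average of the outer products of $n$ independent centered vectors. By Gaussian concentration, these vectors are subgaussian with variance parameter $C\|K\|\le C\Delta$. Bernstein's inequality and a net give
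$$\Pr[\|K^+-\mathbb EK^+\|>s\Delta]\le2\cdot9^m e^{-cn\min(s,s^2)}.$$
On $\mathcal R$, the diagonal of $K^+$ is at least $q_*-2\gamma$. Both claims follow if $\gamma$ and $c_0$ are small relative to $\theta$. ∎

**Lemma B.4 (Spreading).** *Let $m\le c_0n$ vectors have pair distance at least $D_0\in(0,1]$. Let $u\ge\log n$ and*
$$\frac{\log(1/D_0)}{(1-\varepsilon)\lambda}+C_1u\le t\le n,$$
*where $C_1$ is a large constant. The probability that the vectors stay regular for $t$ fresh layers and end with span distance below $e^{-u}$ is at most $e^{-cnu}$.*

*Proof.* Define
$$p_1=\log_+\frac{D_*}{\text{pair distance}},\qquad p_2=\log(2\Delta),\qquad p_3=\log_+\frac{D_*}{\text{span distance}}.$$
Call a layer *clean* if all of the following hold:

- $p_1^+\le(p_1-(1-\varepsilon)\lambda)_+$ and $p_3^+\le p_3$;
- $p_2^+\le p_2+2$;
- if $p_1=0$, then $p_2^+\le(p_2-\theta)_+$.

The *damage* $X$ of a layer is $0$ if the layer is clean, or if some vector has been irregular by its end. Otherwise it is the maximum of $1$ and the increments of those $p_i$ that are finite.

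Lemma B.3, applied to all pairs and all choices of the first vector, gives $\Pr[X\ge x\mid\text{past}]\le e^{-cnx}$ for $x\ge1$. Hence $\mathbb E[e^{cnX/2}\mid\text{past}]\le1+2e^{-cn/2}$. The total damage is thus below $u/2$, except with probability $2e^{-cnu/4}$.

Assume this, and assume regularity. There are at most $u/2$ unclean layers. So $p_1$ reaches $0$ within $\log(1/D_0)/((1-\varepsilon)\lambda)+O(u)$ layers.

After that time, only $O(u)$ layers are unclean or begin with $p_1>0$. Together they raise $p_2$ by $O(u)$. Since $p_2\le\log(2m)\le u$ always, $p_2$ reaches $0$ within $O(u)$ further layers.

At that moment $\Gamma\succeq I/2$, so $p_3=0$. From then on $p_3\le u/2$. The final span distance is at least $D_*e^{-u/2}\ge e^{-u}$. ∎

Put $l_0=\lceil0.8L\rceil$.

**Lemma B.5 (Four Points).** *If $\psi(w_1),\dots,\psi(w_4)$ are regular with pair distance at least $\Lambda^{-0.17}$, then $|\mathbb E\prod_iG_{l_0}(w_i)|\le e^{-cL}$.*

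*Proof.* Let $\Psi_l(q,q',r)=\mathbb E\,G_l(Y)G_l(Y')$, where the coordinate pairs of $(Y,Y')$ are independent centered Gaussians with variances $q,q'$ and correlation $r$. Let $M_l$ be the supremum of $\Psi_l(q,q,\frac12)$ over regular $q$.

The Hermite expansion of $G_l$ has only odd degrees. Cauchy–Schwarz therefore gives $|\Psi_l(q,q',r)|\le2|r|M_l$ for regular $q,q'$ and $|r|\le\frac12$.

If $q=q'$ and $r=\frac12$, the correlation of $\psi(Y)$ and $\psi(Y')$ concentrates at $\sum_j\beta_j^22^{-j}/\sum_j\beta_j^2$. This lies in $[0,\frac12-c]$. Hence $M_l\le(1-c)M_{l+1}+e^{-cn}$, and so $M_l\le e^{-cL}$ for $l\le0.99L$.

With probability $1-e^{-cn}$, the $\lceil0.18L\rceil$ layers after $l_0$ are clean and preserve regularity. The four activations then have $\Gamma\succeq I/2$. Their preactivations at the next layer, call it $l$, can be written as $Y_i+\sqrt{q_i/2}\,Z_i$, with the $Z_i$ independent of each other and of the $Y_i$.

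Given the $Y_i$ and $G_l$, the four factors are independent and bounded by $1$. The expectation of their product is thus at most
$$\mathbb E\,\big|\mathbb E_{Z_1}G_l(Y_1+\sqrt{q_1/2}\,Z_1)\big|\le\Psi_l(q_1,q_1,\tfrac12)^{1/2}\le e^{-cL}$$
in absolute value. ∎

### B.2 A Circle of Inputs

Fix a circle $x(t)=\varrho\sqrt d\,(e\cos t+e'\sin t)$, with $e,e'$ orthonormal in the Euclidean sense and $\varrho^2\in[\frac12,2]$. Let $\mathbb T$ be a grid of $N$ equally spaced angles, where $N\in[\Lambda,2\Lambda)$ is a power of two. Put $\tau^j(t)=\frac{d}{dt}v^j(t)$. Let $J_{i,j}$ be the Jacobian of $v^i\mapsto v^j$ along a trajectory.

Let $\mathcal T_j$ be the following event, which depends only on layers $1,\dots,j$. We require $\|A^i\|\le3$ for $2\le i\le j$. For all $t\in\mathbb T$ and $i\le i'\le j$, we require $|h^1|,|\frac{d}{dt}h^1|\le C$ and:

- **(T1)** $\big||v^i|^2-q_*\big|\le\gamma$ and $|\langle v^i,\tau^i\rangle|\le\gamma|v^i||\tau^i|$, once $i$ exceeds a constant $l_b$;
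- **(T2)** $\|J_{i,i'}\|\le n\,e^{(1+\varepsilon)\lambda(i'-i)}$;
- **(T3)** $|\tau^1|\ge c$ and $|\tau^{i'}|\ge c\,e^{(1-\varepsilon)\lambda(i'-i)}|\tau^i|$.

**Lemma B.6.** $\Pr[\mathcal T_L]\ge1-e^{-cn}$.

*Proof.* The bounds on $A^i$ and $h^1$ are standard. For a vector $v$ and a unit vector $u$, put $q=|v|^2$, $\alpha=\langle u,v\rangle/|v|$ and $u^+=\psi'(Av)\odot Au$. Then $|v^+|^2$, $\langle u^+,v^+\rangle$ and $|u^+|^2$ are averages of $n$ independent subexponential variables. Their means are
$$V(q),\qquad\alpha\sqrt q\,V'(q),\qquad(1-\alpha^2)\chi(q)+\alpha^2\,\mathbb E[Z^2\psi'(\sqrt qZ)^2].$$
The last expectation is at most $\chi(q)$, since $Z^2$ and $\psi'^2$ are oppositely monotone in $|Z|$.

Each average is within any fixed tolerance of its mean with probability $1-e^{-cn}$. We apply this at every grid point and layer, to the direction of $\tau$ and of every column of every Jacobian. The union bound is affordable because $L\le cn$.

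The vector $h^1(t)$ and its derivative are independent Gaussians, so the recursion starts from $\alpha=0$. For a small tolerance, a constant number of layers establishes (T1) and changes lengths by bounded factors.

After that, (T1) is preserved. Indeed, the means contract $q-q_*$ and $\alpha$ by factors close to $V'(q_*)$ and $V'(q_*)/\sqrt\chi$. Each such layer stretches $\tau$ by at least $e^{(1-\varepsilon)\lambda}$ and each column by at most $e^{(1+\varepsilon)\lambda}$. This gives (T3), and (T2) follows by bounding the operator norm by the Frobenius norm. ∎

A preactivation $w$ at layer $l$ is *tame* if three conditions hold from layer $l$ on: its trajectory satisfies the norm condition in (T1), it satisfies (T2), and $\|A^j\|\le3$ for $j>l$. Tameness depends only on $w$ and the layers after $l$. Every later point of a tame trajectory is tame.

**Lemma B.7 (Distortion).**

*(a) Let $w$ be tame at layer $l$, let $j\ge l$, and suppose $\nu=e^{\lambda(j-l)}|w'-w|\le\Lambda^{-0.01}$. Then the preactivations and activations of $w$ and $w'$ at layer $j$ differ by at most $\Lambda^{2\varepsilon}\nu$.*

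*(b) On $\mathcal T_j$, for $t\in\mathbb T$, the function $v^j(t+s)$ is analytic on the complex disc $|s||\tau^j(t)|\le n^{-3}$. There,*
$$|v^j(t+s)-v^j(t)-s\tau^j(t)|\le n^2|s|^2|\tau^j(t)|^2.$$

*(c) On $\mathcal T_j$, with $j\ge0.01L$, let $t,t'\in\mathbb T$ satisfy $\nu=e^{\lambda j}|t-t'|\le\Lambda^{-0.1}$. Then $h^j$ and $v^j$ vary by at most $\Lambda^{2\varepsilon}\nu$ between $t$ and $t'$. For every $\xi$ with entries at most $\Lambda^{-0.1}$ in size, $\psi(h^j(t)+\xi)$ and $\psi(h^j(t')+\xi)$ are regular, with pair distance at least $\Lambda^{-3\varepsilon}\nu$.*

*Proof.* Let $\delta^i$ be the difference of the two activations at layer $i$. While $|\delta^i|\le1/n$, the preactivations stay in the strip of analyticity, and
$$\delta^{i+1}=J_{i,i+1}\delta^i+E^i,\qquad|E^i|\le C\sqrt n\,|\delta^i|^2.$$
We unroll this recursion and use (T2).

(a) Put $b_i=Ce^{(1+\varepsilon)\lambda(i-l)}|w'-w|$, which is at most $n^{-4}$ for $i\le j$. The linear term at layer $i$ is at most $nb_i$. If $|\delta^{i'}|\le2nb_{i'}$ for $i'<i$, the errors add up to at most $Cn^{7/2}b_i^2\le nb_i$. So $|\delta^i|\le2nb_i$ by induction, which gives the claim.

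(b) Put $b_i=|s||\tau^i|$. By (T3), $b_{i'}\le Ce^{-(1-\varepsilon)\lambda(i-i')}b_i$ for $i'\le i$. The first layer has Taylor error at most $C\sqrt n\,b_1^2$. If $|\delta^{i'}|\le2b_{i'}$ for $i'<i$, then
$$|\delta^i-s\tau^i|\le Cn^{3/2}b_i^2\sum_{r\ge0}e^{-(1-3\varepsilon)\lambda r}\le n^2b_i^2\le b_i.$$
This closes the induction.

(c) By (T2) and (T3), $c\Lambda^{-\varepsilon}\le e^{-\lambda j}|\tau^j|\le Cn\Lambda^\varepsilon$. Part (b), at layers $j-1$ and $j$, gives the upper bounds. With (T1), it also gives pair distance at least $\Lambda^{-2\varepsilon}\nu$ when $\xi=0$.

Adding $\xi$ changes the difference of the two activations by $O(\Lambda^{-0.1+2\varepsilon}\nu)$, and turns each by an angle $O(\Lambda^{-0.1})$. So the pair distance stays above $\Lambda^{-3\varepsilon}\nu$. ∎

## C Omitted Proofs

For Gaussian inputs we condition on $\|x\|_2^2/d\in[\frac12,2]$. This changes the input law by at most $2e^{-cd}$ in total variation, which is below every power of $n$ we need. In both cases, a uniform point of $\mathbb T$ on a suitable random circle then has the input law.

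Until the last step of Section C.4 the circle is fixed. Put
$$\delta=n^{-a}/7,\qquad m=\lfloor c_0n/2\rfloor,\qquad T=\lceil C_2\log n\rceil,$$
where $C_2$ is a large constant depending on $a$. A layer is *marked* if it is a multiple of $T$ in $[0.01L+T,\,0.02L]$. There are at least $L/(200T)$ marked layers.

### C.1 Sparse Classes of Curves

Partition $\mathbb T$ into dyadic *long blocks*, and these into dyadic *short blocks*. Their angular lengths are at most the values below, and more than half of them.

| Block | Length | Layer | Cube side $\rho$ | Tolerance $\omega$ | Threshold $\delta_*$ |
|---|---|---|---|---|---|
| short | $\Lambda^{-0.95}$ | $l_0$ | $\Lambda^{-0.15}$ | $\omega_0=\Lambda^{-0.25}$ | $\delta_0=\delta^2/32$ |
| long | $\Lambda^{-0.6}$ | any marked $l$ | $\Lambda^{-0.6}$ | $\omega_1=\Lambda^{-1.1}$ | $\delta$ |

Fix a row, a block $B$, and the weights after the given layer, and write $G$ for $G_l$ at that layer. Lemma B.7(a) gives
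$$w\text{ tame},\ \ |w'-w|\le3\omega\quad\Longrightarrow\quad|G(w')-G(w)|\le\Lambda^{-0.03}.\tag{1}$$

A *curve* is a map $z:B\to\mathbb R^n$. The distance between curves is the maximum over $B$. The *anchor* of a curve is its value at the first point of $B$, and $z_y$ is the translate of $z$ with anchor $y$. A *cube* is a cell of the grid $\rho\mathbb Z^n$. We write $\langle\cdot,\cdot\rangle_B$ for the average of a product over $B$. Sets defined below by the existence of a curve are analytic, hence measurable.

**Definition.** A class $\mathcal C$ of curves is *$\beta$-sparse* if the following holds for every curve $z$, every $g:B\to[-1,1]$ and every cube $Q$. At most a fraction $\beta$ of the points $y\in Q$ admit a curve $w\in\mathcal C$ that is within $\omega$ of $z_y$ and has $|\langle Gw,g\rangle_B|\ge\delta_*$.

Let $\mathcal O$ be a class of curves all of whose points are tame. Two curves $z,z'$ *collide* if each is within $3\omega$ of $\mathcal O$ and $|\langle Gz,Gz'\rangle_B|\ge\delta_*^2/8$. Let $b(z)$ be the probability that $z_y$ and $z_{y'}$ collide, for independent uniform $y,y'$ in the cube containing the anchor of $z$.

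Let $\mathcal C(\mathcal O,\beta)$ consist of the curves $z\in\mathcal O$ with $b(z)\le\beta^2\delta_*^2/8$ whose anchor is farther than $\omega$ from the boundary of its cube.

**Lemma C.1.** *The class $\mathcal C(\mathcal O,\beta)$ is $\beta$-sparse.*

*Proof.* Let $Y\subset Q$ be the set in the definition, and let $p>0$ be its relative volume. Fix a witness $w^*$ for one point of $Y$. Its anchor lies in $Q$.

For each $y\in Y$, the curve $w^*_y$ is within $3\omega$ of a witness for $y$. By (1), $|\langle Gw_y^*,g\rangle_B|\ge\delta_*/2$. Integrate over $Y$ with the appropriate signs and apply Cauchy–Schwarz:
$$\frac{p^2\delta_*^2}4\le\iint_{Y\times Y}|\langle Gw^*_y,Gw^*_{y'}\rangle_B|\,\frac{dy\,dy'}{|Q|^2}\le\frac{p^2\delta_*^2}8+b(w^*).$$
Hence $p\le\beta$. ∎

The next lemma says that one weight matrix translates many curves independently.

**Lemma C.2.** *Let $V_1,\dots,V_m$ be fixed curves on blocks $B_1,\dots,B_m$. Optionally, let $V_1',\dots,V_m'$ be further curves. Suppose that all the anchors together have span distance at least $\Lambda^{-\varepsilon}$, and that every curve has diameter at most $\Lambda^{-0.01}\omega/\rho$. Let $\mathcal C_1,\dots,\mathcal C_m$ be fixed $\beta$-sparse classes, and let $A$ be a fresh layer.*

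*There is a function $\bar A$ of $A$ such that $\bar AV_i'$ is within $\omega/2$ of $AV'_i$ and the following holds. For any tests $g_i:B_i\to[-1,1]$ depending only on $\bar A$,*
$$\Pr\big[\|A\|\le3,\ \text{and for all }i\le m\text{ some }w\in\mathcal C_i\text{ within }\omega/2\text{ of }AV_i\text{ has }|\langle Gw,g_i\rangle_{B_i}|\ge\delta_*\big]\le2\beta^m.$$

*Proof.* Let $u_i$ have inner product $1$ with the anchor of $V_i$ and $0$ with all other anchors, with $|u_i|\le\Lambda^\varepsilon$. Let $\xi_i\in[0,\rho)^n$ be the anchor of $AV_i$ reduced modulo $\rho$. Define
$$M_\xi v=\sum_{i\le m}\langle u_i,v\rangle\,\xi_i,\qquad\bar A=A-M_\xi.$$
Then $\|M_\xi\|\le m\rho\Lambda^\varepsilon$. So $AV_i$ is within $\omega/2$ of $\bar AV_i+\xi_i$, and $AV_i'$ is within $\omega/2$ of $\bar AV_i'$. The anchor of $\bar AV_i$ is a corner of a cube.

Given $\bar A$, the vector $\xi$ has density on $[0,\rho)^{nm}$ proportional to $\exp(-\frac n2\|\bar A+M_\xi\|_F^2)$. If $\|A\|\le3$, then $\|\bar A\|\le4$, and the exponent varies by $O(n^2m\rho\Lambda^\varepsilon)=o(1)$. So the density is at most twice the uniform one.

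On the event in question, sparsity confines each $\xi_i$ to a set of relative volume at most $\beta$ that is determined by $\bar A$. ∎

### C.2 Short Blocks

For a short block, let $\mathcal O_0$ be the class of all curves of tame points at layer $l_0$. Put $\mathcal C_0=\mathcal C(\mathcal O_0,\beta_0)$.

**Lemma C.3.** *There is $\beta_0=e^{-cL}$ such that $h^{l_0}|_B\in\mathcal C_0$ with probability at least $1-e^{-cL}$, for each short block $B$.*

*Proof.* On $\mathcal T_L$, the curve $z=h^{l_0}|_B$ lies in $\mathcal O_0$. Given $\mathcal T_{l_0-1}$ and the earlier layers, the coordinates of its anchor are Gaussian with variance of order $1$. So the anchor is within $\omega$ of a cube boundary with probability $O(n^{3/2}\omega/\rho)$.

Now condition on layers $1,\dots,l_0$, with $\mathcal T_{l_0}$ holding. Expanding the square gives
$$\mathbb E\langle Gz_y,Gz_{y'}\rangle_B^2=\mathbb E\,\big[G(z_y(t))\,G(z_y(t'))\,G(z_{y'}(t))\,G(z_{y'}(t'))\big],$$
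where $t,t'$ are uniform in $B$.

Except with probability $O(\Lambda^{-0.01})$, we have $|t-t'|\ge\Lambda^{-0.96}$. By Lemma B.7(c), two of these points in the same translate then have activations at pair distance at least $\Lambda^{-0.17}$. By Lemma B.2, so do two points in different translates, except with probability $e^{-cnL}$.

Lemma B.5 now bounds the expectation by $e^{-c'L}$. Thus $\mathbb E\,b(z)\le64\delta_0^{-4}e^{-c'L}$. Take $\beta_0=e^{-c'L/8}$ and apply Markov's inequality. ∎

### C.3 Long Blocks

Fix a marked layer $l$ and a long block $B$. Let $\mathcal O_1$ be the class of curves of tame points at layer $l$ that satisfy two conditions:

- over each short block in $B$, the activations at layer $l_0-1$ have diameter at most $\Lambda^{-0.14}$;
- for all but a fraction $\delta_0$ of the short blocks in $B$, the image at layer $l_0$ lies in $\mathcal C_0$.

Put $\mathcal C_1=\mathcal C(\mathcal O_1,\beta_1)$. This class depends only on the layers after $l$.

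**Lemma C.4.** *There is $\beta_1=e^{-cnL}$ such that $h^l|_B\in\mathcal C_1$ with probability at least $1-e^{-cL}$.*

*Proof.* By Lemmas B.6, B.7(c) and C.3 and Markov's inequality, $z=h^l|_B$ lies in $\mathcal O_1$ with probability $1-e^{-cL}$. The boundary condition is handled as in Lemma C.3.

Condition on layers $1,\dots,l$, with $\mathcal T_l$ holding. It suffices to prove that, over $y,y'$ and the later layers,
$$\Pr[z_y,z_{y'}\text{ collide}]\le e^{-c'nL}.\tag{2}$$
Markov's inequality then gives the lemma with $\beta_1=e^{-c'nL/8}$.

*What a collision implies.* By Lemma B.7(a), each translate stays within $\Lambda^{-0.29}$ of the trajectory of a curve in $\mathcal O_1$, up to layer $l_0$. So its activations are regular. At layer $l_0-1$ they have diameter at most $2\Lambda^{-0.14}$ over each short block. Also $\|A^{l_0}\|\le3$.

Call a short block $B'\subset B$ *hit* if
$$|\langle G_lz_y,G_lz_{y'}\rangle_{B'}|\ge2\delta_0$$
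and the image of $z_y|_{B'}$ at layer $l_0$ is within $\omega_0/2$ of $\mathcal C_0$. In a collision, the correlation over $B$ is at least $4\delta_0$ in absolute value. So at least a fraction $2\delta_0$ of the short blocks meet the first condition, and at least a fraction $\delta_0$ are hit.

Draw $m$ short blocks of $B$ independently and uniformly. In a collision, with probability at least $\delta_0^m/2$ they are all hit and their first points are pairwise at least $\Lambda^{-0.65}$ apart. By Fubini, it suffices to bound the probability that there is a collision in which a fixed separated $m$-tuple is hit, and to multiply by $2\delta_0^{-m}$.

*The anchors become linearly independent.* Consider the $2m$ activations at layer $l$ given by the first points of these blocks in the two translates. By Lemmas B.7(c) and B.2, their pair distance is at least $\Lambda^{-0.7}$, except with probability $e^{-cnL}$.

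There are at least $0.77L$ layers between $l$ and $l_0-1$. Apply Lemma B.4 with $u$ a small constant times $L$. Except with probability $e^{-cnL}$, either there is no collision or the span distance at layer $l_0-1$ is at least $\Lambda^{-\varepsilon}$.

*The hits are independent.* Condition on $y,y'$ and on all layers except $A=A^{l_0}$. Let $V_i,V_i'$ be the activations of the two translates at layer $l_0-1$ over the $i$th block. We may assume the span distance and diameter bounds above, so Lemma C.2 applies with the short parameters. Take $g_i=G_{l_0}(\bar AV_i')$.

In a collision, both $\bar AV'_i$ and $AV_i'$ are within $\omega_0$ of tame points. By (1), $g_i$ is within $2\Lambda^{-0.03}$ of $G_lz_{y'}$. If the block is also hit, its witness $w\in\mathcal C_0$ therefore has
$$|\langle G_{l_0}w,g_i\rangle|\ge2\delta_0-3\Lambda^{-0.03}\ge\delta_0.$$
By Lemma C.2, this happens for all $i$ with probability at most $2\beta_0^m$.

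The collision probability is thus at most $2\delta_0^{-m}(2\beta_0^m+e^{-cnL})$. Since $1/\delta_0$ is a power of $n$ up to a constant, this proves (2). ∎

### C.4 Proof of Theorem 4.1

*Step 1: arcs with short descriptions.* Let $l$ be marked and put $j=l-T$. Assume $\mathcal T_j$. For $t\in\mathbb T$, let $R$ be the largest power of two not exceeding $n^{-3}/|\tau^j(t)|$. Then $\Lambda^{-0.03}\le R\le Cn^{-3}$. Let $I_l(t)$ be the set of long blocks whose first point is within $R/4$ of $t$. These blocks lie within $R/2$ of $t$.

By Lemma B.7(b), $v^j(t+R\zeta)$ is analytic and bounded for $|\zeta|\le1$. Truncate its Taylor series at degree $\lceil5\lambda L\rceil$, and round the entries of the coefficients to multiples of $\Lambda^{-3}$. The result approximates $v^j$ on these blocks within $3\Lambda^{-3}$.

Counting the choices of $t$, $R$ and the coefficients, this polynomial belongs to a fixed family $\mathcal N$, independent of the weights, with
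$$\log|\mathcal N|\le CnL^2.$$

*Step 2: these arcs spread.* Call an $m$-tuple from $I_l(t)$ *separated* if the first points are pairwise at least $\delta n^{-3}R$ apart. Lemma B.7(b) and Cauchy's estimate give
$$|\tau^j(t+s)-\tau^j(t)|\le C|\tau^j(t)|/n\qquad\text{for }|s|\le R/2.$$
With (T1), the anchors at layer $j$ of a separated tuple have pair distance at least $\delta n^{-6}/5$.

Apply Lemma B.4 with $u=C_3\log n$. Choose $C_3$ so that the failure probability is at most $\delta^{2n}$, and then choose $C_2$ so that $T-1$ layers suffice. Call a separated tuple *degenerate* if its anchors stay regular but have span distance below $n^{-C_3}$ at layer $l-1$. By Markov's inequality, with probability at least $1-\delta^n$, at most a fraction $\delta^n$ of all tuples from $I_l(t)$ are degenerate.

Call the weights *good on the circle* if $\mathcal T_L$ holds and, for every marked $l$:

- for every $t\in\mathbb T$, at most a fraction $\delta^n$ of the $m$-tuples from $I_l(t)$ are degenerate;
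- for all but a fraction $\delta$ of the long blocks $B$, we have $h^l|_B\in\mathcal C_1$.

By the above and Lemma C.4, this has probability at least $1-e^{-cL}$.

*Step 3: an event that ignores the earlier layers.* Fix $g:\mathbb T\to[-1,1]$. For marked $l$, let $\mathcal E_l$ be the event that $\|A^l\|\le3$ and that there are a polynomial in $\mathcal N$ and long blocks $B_1,\dots,B_m$ with the following properties. Feed the polynomial in as the activation at layer $l-T$, and let $V_i$ be the resulting activation at layer $l-1$ over $B_i$. Then:

- the $V_i$ have diameter at most $\Lambda^{-0.56}$, and their anchors have span distance at least $\Lambda^{-\varepsilon}$;
- each $A^lV_i$ is within $\omega_1/2$ of some $w\in\mathcal C_1$ with $|\langle G_lw,g\rangle_{B_i}|\ge\delta$.

This event depends only on the layers after $l-T$. Condition on all layers except $A^l$. Lemma C.2 and a union bound show that the conditional probability of $\mathcal E_l$ is at most
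$$|\mathcal N|\,N^m\cdot2\beta_1^m\le\exp(CnL^2-cn^2L)\le e^{-cn^2L/2},$$
where the last step uses that $L/n$ is at most a small constant.

If $l<l'$ are marked, then $\mathcal E_{l'}$ does not depend on $A^l$. Integrating out the marked layers in increasing order gives
$$\Pr\Big[\bigcap_{l\text{ marked}}\mathcal E_l\Big]\le\exp\Big(-\frac{cn^2L^2}{\log n}\Big).\tag{3}$$

*Step 4: correlation forces every $\mathcal E_l$.* Let $\tilde f=G_1(h^1)$ be the clipped output. Suppose the weights are good on the circle and $|\langle\tilde f,g\rangle_{\mathbb T}|\ge3\delta$. Fix a marked $l$. Then the set $S$ of long blocks $B$ with
$$|\langle\tilde f,g\rangle_B|\ge\delta\qquad\text{and}\qquad h^l|_B\in\mathcal C_1$$
has density at least $\delta$.

The arcs $I_l(t)$ cover all long blocks. A minimal subcover covers each block at most twice, so $S$ has density at least $\delta/2$ in some $I_l(t)$.

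Two random blocks from this part of $S$ violate separation with probability $O(n^{-3})$. Hence at least a fraction $(\delta/2)^m/2>\delta^n$ of all tuples from $I_l(t)$ are separated and lie in $S$. One of them is not degenerate.

Its anchors at layer $l-1$ have span distance at least $n^{-C_3}$. By Lemma B.7(c), its curves there have diameter at most $\Lambda^{-0.57}$.

Replace $v^{l-T}$ by its polynomial approximation. The next $T$ layers have Lipschitz constant $C^T\le\Lambda^\varepsilon$, so all curves move by at most $\Lambda^{-2}$. The span distance is within a factor $\sqrt m$ of the least singular value, so it stays above $\Lambda^{-\varepsilon}$. The true curves $h^l|_{B_i}$ serve as witnesses. Thus $\mathcal E_l$ holds.

*Step 5: from circles to the input distribution.* Let $\mathcal G$ be the set of weights that are good on all but a fraction $\delta$ of the random circles and satisfy $\mathbb E_x|f_W-\tilde f|\le\delta$.

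Given a regular last hidden layer, the output is Gaussian with variance of order $1$. So $\mathbb E_{W,x}|f_W-\tilde f|\le C\Lambda^{-0.01}+e^{-cn}$. By Markov's inequality, $\Pr[\mathcal G]\ge1-e^{-cL}$.

If $W\in\mathcal G$ and $|\langle f_W,g\rangle|\ge6\delta$, then $|\langle\tilde f,g\rangle|\ge5\delta$. At least a fraction $2\delta$ of the circles then have $|\langle\tilde f,g\rangle_{\mathbb T}|\ge3\delta$. So the hypothesis of Step 4 holds on at least a fraction $\delta$ of the circles.

By Fubini and (3), this has probability at most $\delta^{-1}\exp(-cn^2L^2/\log n)$. Since $P\asymp n^2L$, the theorem follows. ∎

### C.5 Proofs of Theorem 3.1 and Corollary 4.2

*Theorem 3.1, part 1.* Apply Theorem 4.1 with exponent $2a+6$, and let $c'$ be its constant. Conditioning on $\mathcal G$ changes the law of the sample by at most $e^{-c'L}$.

Let $W,W'$ be independent with the conditioned law. The likelihood ratio against fair signs is $2^k\Pr_W[f_W(x_i)=y_i\ \forall i]$. Its second moment under fair signs is
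$$\mathbb E_{W,W'}\big(1+\langle f_W,f_{W'}\rangle\big)^k\le(1+n^{-2a-6})^k+2^{k+1}e^{-c'PL/\log n},$$
where we used Theorem 4.1 with $g=f_{W'}$.

For $k\le c'PL/(2\log n)\le n^4$, this is at most $1+3n^{-2a-2}$. Cauchy–Schwarz gives $\mathrm{TV}_k\le e^{-c'L}+n^{-a-1}\le n^{-a}$.

*Theorem 3.1, part 2.* With probability $1-e^{-cn}$, all weights are at most $n$ in size and all $\|A^l\|\le3$. Round the weights to multiples of $e^{-C'L}$. Each layer multiplies the accumulated error by $O(1)$ and adds $O(\sqrt n\,e^{-C'L})$. For large $C'$, the output changes by at most $e^{-L}$.

The rounded classifier lies in a fixed list of size $e^{C''PL}$. On a random input it differs from $f_W$ with probability at most $Ce^{-L}+e^{-cn}$. So for $k=O(n^5)$, it fits the whole sample with probability at least $1-n^{-a}/2$.

Fair signs are fitted by some member of the list with probability at most $e^{C''PL}2^{-k}$. This proves the claim about $\mathrm{TV}_k$, which is nondecreasing in $k$.

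The learner outputs any member of the list that fits the sample. The probability that some member with error above $\eta$ fits is at most $e^{C''PL-\eta k}$. This proves the claim about learning. ∎

*Corollary 4.2.* For a finite class, take a union bound in Theorem 4.1. A class of VC dimension $D$ has a cover of size at most $e(D+1)(2e/\eta)^D$ at disagreement probability $\eta$ (Haussler, 1995). Take $\eta=n^{-a}/4$, and apply the finite case to this cover with exponent $a+1$. ∎
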